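# Limits to harvesting energy from a periodic heat bath with potentials of bounded curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Movilla Miangolarra, Taghvaei, Chen and Georgiou computed, to leading order, the maximal power that an underdamped particle draws from a sinusoidal heat bath through a weakly modulated quadratic potential. We prove a converse for all smooth time-periodic potentials, in any dimension, whose Hessian has norm at most $K$. If the relative temperature amplitude is $\epsilon\le 1/2$, the power per degree of freedom is at most $1+C\epsilon$ times their expression at stiffness $K$. The constant $C$ is independent of mass, friction, frequency, stiffness and dimension. Over the same range we determine the maximal power up to absolute constant factors. For fixed parameters and $\epsilon\to0$, we show that quadratic potentials also give the best trade-off between power and efficiency, and that efficiency stays below an explicit fraction of the Carnot value.

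## I. Introduction

A single heat bath becomes a source of work once its temperature varies in time. How much power it yields depends on what the controlling potential is allowed to do. Fu et al. [1] studied a particle of mass $m$ and friction $\gamma$ at temperature $T_0(1+\epsilon\cos\omega t)$, in a quadratic potential whose stiffness stays within $O(\epsilon)$ of a nominal value $K$. After simplification, the leading term of the maximal power in their Theorem 2 is

$$\frac{\epsilon^2k_BT_0\,\gamma K}{2(4\gamma^2+4mK+m^2\omega^2)}.\tag{1}$$

This leaves open what could be gained from large or rapid modulation, from several wells, or from coupling many degrees of freedom.

Related work treats other special regimes. Linear response about a fixed equilibrium is developed in [2], [3]. Quadratic potentials are optimized at low friction in [4], [5], and numerically, with bounded stiffness and general friction, in [6]. For overdamped dynamics, [7], [8] bound the power of general potentials under constraints on the force or the Fisher information. The entropy production bounds of [9], [10] allow both inertia and general potentials. They limit the power per degree of freedom to order $\epsilon^2k_BT_0\gamma/m$, which does not involve $K$ or $\omega$ and diverges as $m\to0$. Bounded stiffness was recently shown to limit cooling [11].

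Here we show that (1) cannot be improved at leading order by any smooth periodic potential with $\|\nabla_x^2U\|\le K$. The error bound is uniform in all parameters and extends to smooth temperature profiles (Theorem 1). For a sinusoidal bath with $\epsilon\le1/2$, we find the maximal power up to constant factors, including a slow regime where (1) is far too large (Theorem 2). For a sinusoidal bath with $\epsilon\to0$, we obtain corresponding limits on efficiency (Theorem 3).

As in [8], completing a square bounds power in terms of the Fisher information of the position. The difficulty is to control that quantity by the curvature, since with inertia it does not appear in the entropy balance. We reach it through the mixed position–velocity Fisher information, the device behind Villani's hypocoercivity [12]. The main new step is an estimate with the exact leading constant, uniform in the friction, for every engine of nonnegative power.

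Section II sets out the model, and Section III proves this estimate. Section IV derives the limits on power and efficiency. Section V lists open questions.

## II. Underdamped thermodynamic model

### A. Langevin dynamics and admissible potentials

We consider, in $\mathbb R^d$,

$$dX_t=v_t\,dt,\qquad m\,dv_t=-\nabla_xU(t,X_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma k_BT(t)}\,dB_t,\tag{2}$$

with a smooth real temperature profile

$$T(t)=T_0\Big(1+\epsilon\sum_{n\ne0}\tau_ne^{in\omega t}\Big),\qquad \sum_{n\neq0} n^2|\tau_n|\le1,\qquad 0<\epsilon\le\tfrac12.\tag{3}$$

The *sinusoidal bath* has $\tau_{\pm1}=1/2$.

An *engine* is a potential $U$ together with a solution of (2) that has finite second moments. Both $U$ and the law of the solution are periodic, with period any integer multiple of $2\pi/\omega$. We take $U$ smooth, with bounded $x$-derivatives of each order at least two, and with $\partial_tU$ of at most quadratic growth. The only quantitative restriction is the operator norm bound

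$$\|\nabla_x^2U(t,x)\|\le K\quad\text{for all }t,x.\tag{4}$$

In particular, $U$ need not be convex and may vary arbitrarily fast. An engine is *quadratic* if $U=\frac12q(t)|x|^2$. We write

$$\Gamma^2=4\gamma^2+m^2\omega^2,\qquad \Omega_n^2=4\gamma^2+4mK+m^2n^2\omega^2,\qquad \Omega=\Omega_1.$$

### B. Heat, power and efficiency

Let $\langle\cdot\rangle$ denote the time average over a period of the engine. The heat current is $\mathcal J=\gamma(dk_BT/m-\mathbb E|v_t|^2)$. Itô's formula for the energy gives the power

$$P=-\langle\mathbb E\,\partial_tU\rangle=\langle\mathcal J\rangle.$$

Following [1], the rate of heat intake is $\mathcal Q_h=\langle\mathcal J_+\rangle$ and the efficiency is $\eta=P/\mathcal Q_h$. Let $P^*$ and $P^*_{\rm quad}$ be the suprema of $P$ over all engines and over quadratic engines.

Theorems are stated in these units. In the proofs we multiply $x,v$ by $\sqrt{m/k_BT_0}$ and measure energy in units of $k_BT_0$. This sets $m=k_B=T_0=1$ and replaces $\gamma,K$ by $\gamma/m,K/m$. We work per degree of freedom:

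$$\mathsf E=\tfrac1d\mathbb E,\qquad V=\mathsf E|v|^2,\qquad J=\gamma(T-V),\qquad p=\langle J\rangle .$$

Except in Section IV-D, the letter $C$ and the constants implied by $\lesssim$ and $O(\cdot)$ are absolute. For matrices, $|\cdot|$ and $:$ denote the Frobenius norm and product.

### C. Entropy and Fisher information

The density $\rho(t,x,v)$ is smooth and positive, and each ratio $\partial^\alpha_{x,v}\rho/\rho$ has all moments bounded uniformly in $t$. To see this, start (2) from any point a short time earlier. The noise is additive and the drift has bounded derivatives, so all Malliavin derivatives have deterministic bounds. The response to a unit velocity impulse after time $r$ is $(r\,\mathrm{Id}+O(r^2),\mathrm{Id}+O(r))$, with constants depending here on $\gamma,K$. Hence the Malliavin covariance has a deterministic positive lower bound. By [13, Prop. 2.1.4], each ratio is a conditional expectation of a weight with uniformly bounded moments. Positivity follows from the Gaussian lower bound in [14].

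These bounds justify the differentiations and integrations by parts below. For entropies we use the chain rule of [15, Ch. 10].

Define

$$\xi=-\nabla_x\log\rho,\qquad \zeta=-\nabla_v\log\rho,\qquad \bar\xi=\mathbb E[\xi\mid X],\qquad u=\mathbb E[v\mid X],$$

$$a=\mathsf E|\zeta|^2,\quad b=\mathsf E\,\xi\cdot\zeta,\quad c=\mathsf E|\xi|^2,\quad I=\mathsf E|\bar\xi|^2,\quad k=\mathsf E|u|^2.$$

Thus $I$ is the Fisher information of the position, per degree of freedom. Integration by parts gives $\mathbb E[\zeta\mid X]=0$, $\mathbb E[\xi\mid v]=0$ and $\mathsf E\,\zeta\cdot v=1$.

Write the entropies of $X$ and of $(X,v)$, per degree of freedom, as $s$ and $s+\frac12\log(2\pi eN)$. Put $w=\dot s$. The Fokker–Planck equation gives

$$w=\mathsf E\,\bar\xi\cdot u,\qquad \frac{\dot N}{2N}+w=\gamma(Ta-1).\tag{5}$$

Consequently $w^2\le Ik$, $\langle w\rangle=0$, $\langle Ta\rangle=1$ and $\langle a\rangle\le2$.

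The entropy power of a density on $\mathbb R^d$ is at least $d$ divided by its Fisher information, and at most its variance per coordinate [16]. Applying this to the law of $v$ given $X$, and using Jensen's inequality, gives

$$1/a\le N\le V-k.\tag{6}$$

The next identity compares the engine with a trial temperature $\mu$.

**Lemma 1.** *Let $\mu>0$ be smooth with period $2\pi/\omega$, and let $\kappa=\min_t\min(\mu,T)$. Put*

$$T_\mu=\mu+\frac{\dot\mu}{2\gamma},\qquad y=\log\frac N\mu,\qquad D_1=\frac V\mu-1-y,\qquad D_2=\mu a-1+y.$$

*Then $D_1,D_2\ge0$, and*

$$y^2\le D_1+D_2=\mu\,\mathsf E|\zeta-v/\mu|^2,\qquad \mu D_1+TD_2\ge k+\kappa y^2,\tag{7}$$

$$p=\langle(\mu-1)w\rangle+\gamma\langle(T-T_\mu)y\rangle-\gamma\langle\mu D_1+TD_2\rangle,\tag{8}$$

$$p\le\frac{\langle(\mu-1)^2I\rangle}{4\gamma}+\gamma\langle(T-T_\mu)y-\kappa y^2\rangle.\tag{9}$$

*Proof.* By (6), $D_1\ge k/\mu+e^y-1-y$ and $D_2\ge e^{-y}-1+y$. Since $2\cosh y-2\ge y^2$, the inequalities in (7) follow. The equality follows by expanding the square.

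By (5), $\dot y=2\gamma(Ta-1)-2w-\dot\mu/\mu$. Multiplying by $\mu/2$ and averaging yields

$$\langle\mu w\rangle=\gamma\langle\mu Ta-\mu+(T_\mu-\mu)y\rangle.$$

With this substitution, the right side of (8) becomes $\gamma\langle T-V\rangle=p$. Finally, $w^2\le Ik$ gives $(\mu-1)w-\gamma k\le(\mu-1)^2I/(4\gamma)$, and (9) follows. ∎

## III. Fisher information under bounded curvature

In equilibrium at unit temperature, $I=\mathsf E\,\Delta_x U\le K$. We show that a weighted time average of this inequality holds, up to $O(\epsilon K)$, whenever $p\ge0$.

### A. Evolution equations

Let $\theta$ be the periodic solution of $\dot\theta=2\gamma(T-\theta)$, the kinetic temperature of a free particle. Then $T_\theta=T$, and the Fourier series of $\theta$ gives

$$|\theta-1|\le2\gamma\epsilon/\Gamma\le\epsilon.$$

Set

$$g=\zeta-v/\theta,\qquad G=\mathsf E|g|^2,\qquad A=\nabla_vg,\qquad H=\nabla_v\xi,$$

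$$\Delta=c-I=\mathsf E|\xi-\bar\xi|^2,\qquad M=Ka-\mathsf E\,\zeta\cdot(\nabla_x^2U)\zeta,\qquad r=\mathsf E\,\xi\cdot(\nabla_x^2U)\zeta.$$

Let $D$ be $D_2$ for $\mu=\theta$. By (4) and (7), $0\le M\le2Ka$ and $0\le D\le\theta G$.

Integration by parts in $v$ gives $b=\mathsf E\operatorname{tr}H$ and $r=\mathsf E\,\nabla_x^2U:H$. Also $b=\mathsf E\,\xi\cdot g$. Since $\mathbb E[\zeta\mid X]=0$, we may replace $\xi$ by $\xi-\bar\xi$ in $r$. Therefore

$$b^2\le\min\{\mathsf E|H|^2,\ cG\},\qquad r^2\le K^2\min\{\mathsf E|H|^2,\ a\Delta\}.\tag{10}$$

**Lemma 2.** *Every engine satisfies*

$$\dot c=2r-2\gamma T\,\mathsf E|H|^2,\tag{11}$$

$$\dot b=-c+Ka-M+\gamma(1-2T/\theta)b-2\gamma T\,\mathsf E\,A:H,\tag{12}$$

$$\dot D=-2\theta\,\mathsf E(\xi-\bar\xi)\cdot g-2\gamma T\theta\,\mathsf E|A|^2.\tag{13}$$

*Proof.* Let $h=-\log\rho$ and $F=(v,-\nabla_xU-\gamma v)$. The Fokker–Planck equation reads

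$$\partial_th+F\cdot\nabla h=-\gamma d+\gamma T(\Delta_vh-|\zeta|^2).$$

Differentiate it and integrate by parts. For any two phase-space partial derivatives $h_i,h_j$, this gives

$$\frac d{dt}\mathbb E\,h_ih_j=-\mathbb E\big[(h_j\partial_iF+h_i\partial_jF)\cdot\nabla h\big]-2\gamma T\,\mathbb E\,\nabla_vh_i\cdot\nabla_vh_j.$$

Here $\partial_{x_i}F\cdot\nabla h=-((\nabla_x^2U)\zeta)_i$ and $\partial_{v_i}F\cdot\nabla h=\xi_i-\gamma\zeta_i$. Sum over coordinates and use $\nabla_v\zeta=A+\mathrm{Id}/\theta$. We obtain (11), (12) and

$$\dot a=-2b+2\gamma a-2\gamma T\big(\mathsf E|A|^2+2a/\theta-1/\theta^2\big).$$

Hence, with $y=\log(N/\theta)$,

$$\frac d{dt}(\theta a)=-2\theta b-2\gamma T(a-1/\theta)-2\gamma T\theta\,\mathsf E|A|^2,\qquad \dot y=-2w+2\gamma T(a-1/\theta).$$

Adding these gives (13), because $b=\mathsf E\,\xi\cdot g$ and $w=-\theta\,\mathsf E\,\bar\xi\cdot g$. ∎

### B. A bound with the equilibrium constant

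**Proposition 3.** *Suppose $p\ge0$. Then*

$$\langle I\rangle\lesssim K,\qquad \langle k\rangle\lesssim\epsilon^2K/\Gamma^2.\tag{14}$$

*If $\varphi$ is smooth, has period $2\pi/\omega$, and satisfies $|\varphi|\le1$, $|\dot\varphi|\le\Omega$, $|\ddot\varphi|\le\Omega^2$, then*

$$\langle\varphi^2I\rangle\le K\langle\varphi^2\rangle+C\epsilon K.\tag{15}$$

*Proof.* For a weight $f\ge0$, write

$$\mathcal A_f=\gamma\langle fT\,\mathsf E|A|^2\rangle,\qquad \mathcal H_f=\gamma\langle fT\,\mathsf E|H|^2\rangle.$$

*Step 1: velocities are nearly Maxwellian.* Take $\mu=1$ in (7) and (8). Since $p\ge0$, the average $S=\langle\mathsf E|\zeta-v|^2\rangle$ satisfies $S/2\le\epsilon\sqrt S$. Also $\langle V\rangle\le1$. By the triangle inequality, for every $\mu$,

$$\langle\mathsf E|\zeta-v/\mu|^2\rangle^{1/2}\le2\epsilon+\sup_t|1/\mu-1|.\tag{16}$$

In particular, $\langle G\rangle\le16\epsilon^2$.

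Next take $\mu=\theta$ and put $\Lambda=\langle\theta D_1+TD_2\rangle$. By (7), $\Lambda\ge\langle k\rangle$ and $\Lambda\ge\langle G\rangle/4$. By (8), $\gamma\Lambda\le(2\gamma\epsilon/\Gamma)\sqrt{\langle I\rangle\Lambda}$. Thus

$$\langle k\rangle+\langle G\rangle\lesssim\epsilon^2\langle I\rangle/\Gamma^2.\tag{17}$$

*Step 2: unweighted bounds.* Averaging (11) gives $\mathcal H_1=\langle r\rangle$. The two bounds on $r$ in (10) then give

$$\gamma\langle|b|\rangle\le\gamma\langle\mathsf E|H|^2\rangle^{1/2}\le2K,\qquad \mathcal H_1\lesssim K\sqrt{\langle c\rangle}.$$

Averaging (13) gives $\mathcal A_1\lesssim\sqrt{\langle c\rangle\langle G\rangle}\lesssim\sqrt{\langle c\rangle}$. Averaging (12) now yields

$$\langle c\rangle\lesssim K+\sqrt{\mathcal A_1\mathcal H_1}\lesssim K+\sqrt{K\langle c\rangle}.$$

So $\langle I\rangle\le\langle c\rangle\lesssim K$, and (14) follows from (17).

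Since $\Omega^2=\Gamma^2+4K$, the two bounds on $\langle G\rangle$ in Step 1 combine to give

$$\langle G\rangle\lesssim\frac{\epsilon^2K}{\Omega^2},\qquad \langle|b|\rangle+\mathcal A_1\lesssim\frac{\epsilon K}\Omega,\qquad \langle|a-1|\rangle\lesssim\epsilon.\tag{18}$$

The last estimate uses $a-1/\theta=\mathsf E\,\zeta\cdot g$.

*Step 3: a weighted balance.* Let $\psi$ be periodic with $|\psi|\le1$ and $|\dot\psi|\le2\Omega$. Multiply (12) by $\psi$ and average. By (18) and $\gamma\le\Omega$,

$$\langle\psi c\rangle=K\langle\psi\rangle-\langle\psi M\rangle-2\gamma\langle\psi T\,\mathsf E\,A:H\rangle+O(\epsilon K).\tag{19}$$

Put $f=\varphi^2$ and $R=\langle f(\Delta+M)\rangle\ge0$. Taking $\psi=f$ gives

$$\langle fI\rangle\le K\langle f\rangle-R+2\sqrt{\mathcal A_f\mathcal H_f}+C\epsilon K.\tag{20}$$

It remains to absorb the square root using the term $-R$.

*Step 4: absorption.* Multiply (13) by $f$ and average. Since $0\le D\le\theta G$, (18) gives

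$$\mathcal A_f\lesssim\Omega\langle G\rangle+\sqrt{R\langle G\rangle}\lesssim\frac{\epsilon\sqrt K}{\Omega}\big(\sqrt R+\epsilon\sqrt K\big).\tag{21}$$

Similarly, (11) gives $2\mathcal H_f=2\langle fr\rangle+\langle\dot fc\rangle$. By (10), $|\langle fr\rangle|\lesssim K\sqrt R$.

To bound $\langle\dot fc\rangle$, apply (19) again with $\psi=\dot f/(2\Omega)$. This weight has mean zero and satisfies $|\psi|\le\sqrt f$ and $|\dot\psi|\le2\Omega$. Cauchy–Schwarz and $\langle M\rangle\le4K$ give

$$|\langle\dot fc\rangle|\lesssim\Omega\big(\sqrt{KR}+\sqrt{\mathcal A_1\mathcal H_f}+\epsilon K\big).$$

By Young's inequality, $\sqrt K\le\Omega$ and (18),

$$\mathcal H_f\lesssim\Omega\sqrt{KR}+\Omega^2\mathcal A_1+\Omega\epsilon K\lesssim\Omega\sqrt K\big(\sqrt R+\epsilon\sqrt K\big).\tag{22}$$

The factor $\Omega$ cancels in the product of (21) and (22). Hence

$$2\sqrt{\mathcal A_f\mathcal H_f}\le C\sqrt{\epsilon K}\big(\sqrt R+\epsilon\sqrt K\big)\le R+O(\epsilon K).$$

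Substituting in (20) proves (15). ∎

## IV. Performance under bounded curvature

### A. Quadratic engines

All our lower bounds on performance come from the following family.

**Lemma 4.** *Let $w$ be smooth, with period $2\pi/\omega$ and mean zero, and let $\tilde s$ be its mean-zero primitive. Suppose that $|w|$, $|\dot w|/\omega$ and $\omega|\tilde s|$ are at most $W\le\Gamma/18$. For $\sigma_0>0$, put $\sigma=\sigma_0e^{\tilde s}$. Define periodic functions $N$ and $q$ by*

$$\dot N=-2wN+2\gamma(T-N),\qquad q=N/\sigma^2-\dot w-w^2-\gamma w.\tag{23}$$

*The potential $\frac12q|x|^2$ has a periodic Gaussian state with $V=N+\sigma^2w^2$. With $y=\log(N/\theta)$, we have $|y|\le18W/\Gamma$, $|q-N/\sigma^2|\le2\Gamma W$, and*

$$p=\langle(\theta-1)w\rangle-\gamma\langle\sigma^2w^2\rangle-\gamma\big\langle\theta(e^y-1-y)+T(e^{-y}-1+y)\big\rangle.\tag{24}$$

*Proof.* In each coordinate take $\Sigma_{xx}=\sigma^2$, $\Sigma_{xv}=w\sigma^2$ and $\Sigma_{vv}=N+w^2\sigma^2$. By (23), these solve the Lyapunov equations

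$$\dot\Sigma_{xx}=2\Sigma_{xv},\quad \dot\Sigma_{xv}=\Sigma_{vv}-q\Sigma_{xx}-\gamma\Sigma_{xv},\quad \dot\Sigma_{vv}=-2q\Sigma_{xv}+2\gamma(T-\Sigma_{vv}).$$

For this state, $w$ and $N$ have their earlier meanings and $a=1/N$. So (24) is (8) with $\mu=\theta$. The bound on $q$ follows from $\omega+W+\gamma\le2\Gamma$.

To bound $y$, first suppose $\omega\ge2\gamma$. We have

$$N(t)=2\gamma\int_0^\infty e^{-2\gamma t'}\,T(t-t')\,\frac{\sigma^2(t-t')}{\sigma^2(t)}\,dt',$$

and $\theta$ is the same integral without the ratio. Hence $|y|\le4W/\omega\le6W/\Gamma$.

If $\omega<2\gamma$, use

$$\dot y=-2w+2\gamma(T/\theta)(e^{-y}-1).\tag{25}$$

At an extremum of $y$, this gives $|e^{-y}-1|\le3W/\gamma\le9W/\Gamma\le\frac12$. Hence $|y|\le18W/\Gamma$. ∎

### B. Maximal power to leading order

Define

$$P_0=dk_BT_0\,\epsilon^2\sum_{n\ne0}\frac{\gamma K|\tau_n|^2}{\Omega_n^2},\qquad \Pi=dk_BT_0\frac{\epsilon^2\gamma K}{\Omega^2},\qquad \nu=\frac{\epsilon\gamma K}{\omega\Omega^2}.$$

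For the sinusoidal bath, $P_0=\Pi/2$ is $d$ times the expression (1).

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d\ge1$, all $m,\gamma,K,\omega>0$ and every bath (3),*

$$P_0-C(\epsilon+\nu)\Pi\ \le\ P^*_{\rm quad}\ \le\ P^*\ \le\ P_0+C\epsilon\Pi.$$

*Proof.* Let $p_0$ and $\bar p=\epsilon^2\gamma K/\Omega^2$ be the normalized values of $P_0$ and $\Pi$. A subscript $n$ denotes the coefficient of $e^{in\omega t}$.

*Upper bound.* We may assume $p\ge0$. Choose $\mu=1+z$ with

$$z_n=\frac{2\gamma\epsilon\tau_n(2\gamma-in\omega)}{\Omega_n^2},\qquad\text{so that}\qquad (T-T_\mu)_n=\frac{4K\epsilon\tau_n}{\Omega_n^2}.\tag{26}$$

Then $|z_n|\le(2\gamma\epsilon/\Omega)|\tau_n|$. So $\kappa\ge1-\epsilon$, and Proposition 3 applies to $\varphi=\Omega z/(2\gamma\epsilon)$. It gives

$$\frac{\langle z^2I\rangle}{4\gamma}\le\frac{K\langle z^2\rangle}{4\gamma}+C\epsilon\bar p.$$

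By Parseval's identity,

$$\frac{K\langle z^2\rangle}{4\gamma}+\frac\gamma4\langle(T-T_\mu)^2\rangle=\epsilon^2\sum_{n\neq0}\gamma K|\tau_n|^2\,\frac{4\gamma^2+n^2\omega^2+4K}{\Omega_n^4}=p_0\le\bar p.$$

Completing the square in (9) now gives

$$p\le p_0+C\epsilon\bar p-\gamma\kappa\Big\langle\Big(y-\frac{T-T_\mu}{2\kappa}\Big)^2\Big\rangle.\tag{27}$$

*Lower bound.* A static potential has $p=0$, so we may assume that $\epsilon+\nu$ is below a small absolute constant. Apply Lemma 4 with $w=Kz/(2\gamma)$ and $W=\epsilon K\Gamma/\Omega^2$. Its hypotheses hold because $|w_n|\le|n||\tau_n|W$ and $W/\Gamma\le\epsilon/4$.

We also have $W/\omega\le\epsilon+2\nu$ and $\Gamma W\le\epsilon K$. Hence

$$q=\sigma_0^{-2}\big(1+O(\epsilon+\nu)\big)+O(\epsilon K).$$

Taking $\sigma_0^{-2}=K(1-C(\epsilon+\nu))$ with $C$ large ensures $0<q\le K$.

By (25), $\dot y+2\gamma y=-2w+O(\gamma\epsilon W/\Gamma)$. The inverse of $\partial_t+2\gamma$ has norm $1/(2\gamma)$ on bounded periodic functions. Therefore $y=\tilde y+O(\epsilon W/\Gamma)$, where $\tilde y_n=-2w_n/(2\gamma+in\omega)$. Both $\gamma W^2/K$ and $\gamma W^2/\Gamma^2$ are at most $\bar p$, so (24) becomes

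$$p=\langle(\theta-1)w\rangle-\gamma\langle w^2/K+\tilde y^2\rangle+O\big((\epsilon+\nu)\bar p\big).$$

By Parseval's identity, the first two terms are $2p_0$ and $-p_0$. ∎

### C. Maximal power at finite amplitude

Theorem 1 determines $P^*$ closely when $\epsilon$ and $\nu$ are small. In a slow bath, the protocol above requires a large expansion of the ensemble, which is costly. The next result covers that regime as well.

**Theorem 2.** *Consider the sinusoidal bath with $0<\epsilon\le1/2$. For all $d\ge1$ and all $m,\gamma,K,\omega>0$, both $P^*$ and $P^*_{\rm quad}$ lie between two positive absolute constant multiples of*

$$dk_BT_0\,\min\Big\{\frac{\gamma\epsilon^2}m,\ \frac{\gamma\epsilon\omega}\Gamma\log\Big(1+\frac{\epsilon K}{\Gamma\omega}\Big)\Big\}.$$

*Proof.* Put $\beta=\epsilon K/(\Gamma\omega)$.

*Upper bound.* Assume $p\ge0$. Taking $\mu=1$ in (9) gives $p\le\gamma\epsilon^2/4$.

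For the second bound we use the dimensional HWI inequality [17]; see [7] for a use of HWI with overdamped engines. If densities $\rho_0,\rho_1$ on $\mathbb R^d$ have finite second moments and entropies $S_0,S_1$, and $\rho_0$ has Fisher information $\mathcal I_0$, then

$$e^{(S_1-S_0)/d}\le1+\tfrac1d\sqrt{\mathcal I_0}\;W_2(\rho_0,\rho_1).$$

The position density moves with velocity field $u$, so its Wasserstein speed is at most $\sqrt{dk}$. The increment $\delta(t)=s(t+\pi/\omega)-s(t)$ therefore satisfies

$$\delta(t)\le\log\Big(1+\sqrt{I(t)}\int_t^{t+\pi/\omega}\sqrt{k(t')}\,dt'\Big).$$

Jensen's inequality, Cauchy–Schwarz and (14) give

$$\langle\delta_+\rangle\le\log\Big(1+\frac\pi\omega\sqrt{\langle I\rangle\langle k\rangle}\Big)\lesssim\log(1+\beta).$$

Now $\theta-1$ is a sinusoid of amplitude $2\gamma\epsilon/\Gamma$, and $\langle\delta\rangle=0$. By (8) with $\mu=\theta$,

$$p\le-\langle\dot\theta s\rangle=\tfrac12\langle\dot\theta\,\delta\rangle\le\frac{2\gamma\epsilon\omega}\Gamma\langle\delta_+\rangle\lesssim\frac{\gamma\epsilon\omega}\Gamma\log(1+\beta).$$

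*Lower bound.* Let $w$ be the sinusoid in phase with $\theta-1$, with amplitude

$$W=\alpha\min\{\epsilon\Gamma,\ \omega\log(1+\beta)\},$$

where $\alpha\le1/9$ is a small absolute constant. In Lemma 4, choose $\sigma_0$ so that $\min\sigma^2=10/K$. Since $N<5$ and $2\Gamma W\le2\alpha\epsilon K$, we have $|q|\le K$.

The first term of (24) equals $\gamma\epsilon W/\Gamma$. Using $\sqrt{1+\beta}\,\log(1+\beta)\le\beta$, the first subtracted term is at most

$$\frac{10\gamma}KW^2e^{4W/\omega}\le\frac{10\gamma}KW\alpha\omega\beta=10\alpha\,\frac{\gamma\epsilon W}\Gamma.$$

The second is at most $C\gamma W^2/\Gamma^2\le C\alpha\gamma\epsilon W/\Gamma$. For small $\alpha$ we obtain $p\ge\gamma\epsilon W/(2\Gamma)$, as required. ∎

*Remark 1.* With the other parameters fixed, $P^*$ is of order $\omega^{-2}$ as $\omega\to\infty$ and of order $\omega\log(1/\omega)$ as $\omega\to0$. Power of the order $dk_BT_0\gamma\epsilon^2/m$ found at low friction in [5] requires $mK\gtrsim\gamma^2+m^2\omega^2$, whatever the shape of the potential.

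### D. Efficiency

We now fix $m,\gamma,K,\omega$ and let $\epsilon\to0$ in the sinusoidal bath. Error terms may depend on these four parameters, but not on $d$ or on the engine. Let $\eta_C=2\epsilon/(1+\epsilon)$ be the Carnot efficiency, and put

$$\chi=\sqrt{\Big(1+\frac{m\omega^2}{2K}\Big)^2+\Big(\frac{\gamma\omega}K\Big)^2}>1.$$

**Theorem 3.** *In this limit, every engine with $P>0$ has the following properties.*

1. *Its efficiency satisfies $\eta/\eta_C\le\chi-\sqrt{\chi^2-1}+O(\epsilon)$.*
2. *If $P\ge(1-\lambda)P_0$ with $0\le\lambda\le1$, then $\eta/\eta_C=\pi/(8\chi)+O(\sqrt{\lambda+\epsilon})$.*
3. *Some quadratic engine has power at least $P-dk_BT_0\,o(\epsilon^2)$ and heat intake at most $\mathcal Q_h+dk_BT_0\,o(\epsilon)$.*

*Proof.* We first bound power in terms of the heat current. By (7) and (16), $\langle D_1\rangle$ and $\langle y^2\rangle$ are $O(\epsilon^2)$ whenever $\mu=1+O(\epsilon)$. Since

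$$V=\mu(1+y+D_1),\tag{28}$$

we have $\langle|J|\rangle=O(\epsilon)$.

Fix an integer $n_0\ge1$, on which errors may depend for now. Let $\mathsf S$ project onto the frequencies $n\omega$ with $0<|n|\le n_0$. For a real trigonometric polynomial $j$ in its range, put

$$Y=T-1-j/\gamma,\qquad \hat w=j-\dot Y/2,\qquad \mathcal F[j]=\langle jY\rangle-\frac\gamma K\langle\hat w^2\rangle.$$

Completing the square in each Fourier coefficient gives

$$\mathcal F[j]=p_0-\sum_{n\ne0}\frac{\Omega_n^2}{4\gamma K}|j_n-j^*_n|^2,\qquad j^*=\frac{\gamma\epsilon}{\Omega^2}\operatorname{Re}\big[(2K+\omega^2+2i\gamma\omega)e^{i\omega t}\big].\tag{29}$$

With $L=2\gamma K\epsilon/\Omega^2$, the amplitude of $j^*$ is $\chi L$, and $p_0=\epsilon L/4$.

Take $j=\mathsf SJ$, and choose $\mu=1+z$ with $z=2\gamma\hat w/K=O(\epsilon)$. By (28), $\mathsf Sy=Y-z+O(\epsilon^2)$. The function $T-T_\mu$ lies in the range of $\mathsf S$. Thus (9), Proposition 3 and Bessel's inequality give

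$$p\le\frac{K\langle z^2\rangle}{4\gamma}+\big\langle(j-\dot z/2)(Y-z)\big\rangle+O(\epsilon^3)=\mathcal F[\mathsf SJ]+O(\epsilon^3).\tag{30}$$

*Part 1.* Take $n_0=1$, and let $\ell L$ be the amplitude of $\mathsf SJ$. By (29) and (30),

$$0<p\le p_0\big(1-(\ell-\chi)^2+O(\epsilon)\big).$$

Since $\chi>1$, $\ell$ is bounded away from zero. Also $\langle J_+\rangle\ge\langle|J|\rangle/2\ge\ell L/4$. Hence

$$\eta\le\epsilon\Big(2\chi-\ell-\frac{\chi^2-1}\ell\Big)+O(\epsilon^2)\le2\epsilon\big(\chi-\sqrt{\chi^2-1}\big)+O(\epsilon^2).$$

*Part 2.* By Part 1, we may assume $\lambda+\epsilon$ is small. Use the trial temperature from (26). By (27), $y$ differs from $(T-T_\mu)/2$ by $O(\epsilon\sqrt{\lambda+\epsilon})$ in root mean square. By (26), $\gamma(T-\mu-(T-T_\mu)/2)=j^*$. So (28) gives

$$\langle|J-j^*|\rangle=O(\epsilon\sqrt{\lambda+\epsilon}).$$

The claim follows from $\langle j^*_+\rangle=\chi L/\pi$ and $p=p_0(1+O(\lambda+\epsilon))$.

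*Part 3.* Any $j=O(\epsilon)$ in the range of $\mathsf S$ is nearly the heat current of a quadratic engine. Indeed, apply Lemma 4 with $w=\hat w$ and $\sigma_0^{-2}=K(1-C\epsilon)$, with $C$ large enough that $0<q\le K$. Since $\dot Y=-2\hat w+2\gamma(T-1-Y)$, equation (23) gives $N=1+Y+O(\epsilon^2)$. This engine has heat current $j+O(\epsilon^2)$ and power

$$\langle\hat wN\rangle-\gamma\langle\sigma^2\hat w^2\rangle=\mathcal F[j]+O(\epsilon^3).$$

Apply this to the Fejér mean

$$j=\sum_{0<|n|\le n_0}\Big(1-\frac{|n|}{n_0+1}\Big)J_ne^{in\omega t}.$$

It is an average of translates of $J-p$, so $\langle j_+\rangle\le\langle J_+\rangle$. In (29), damping the modes $|n|\ge2$ can only increase $\mathcal F$. Damping the modes $n=\pm1$ changes it by $O(\epsilon^2/n_0)$, with a constant independent of $n_0$. By (30), the quadratic engine has power at least $p-O(\epsilon^2/n_0)-O(\epsilon^3)$. Letting $n_0\to\infty$ sufficiently slowly as $\epsilon\to0$ completes the proof. ∎

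*Remark 2.* A sinusoidal $j$ in phase with $j^*$, with $\ell=\sqrt{\chi^2-1}$, attains $\pi/4$ of the bound in Part 1 at leading order. We do not claim that the bound itself is attained. As $\gamma\to0$, it takes the figure-of-merit form $(\sqrt{1+Z}-1)/(\sqrt{1+Z}+1)$ of [3], with $Z=4K/(m\omega^2)$.

*Remark 3.* The factor $\pi/8$ noted in [1] for the overdamped model becomes $\pi/(8\chi)$. As $m\to0$, $\chi$ tends to $\sqrt{1+(\gamma\omega/K)^2}$, so this limit differs from the one stated in [1, Remark 3]. The difference comes from the heat current $k_B\dot T/2$ per degree of freedom taken up by kinetic energy, a known leak that the overdamped model omits [6].

## V. Concluding remarks

Under the curvature bound (4), the performance of quadratic potentials found in [1] is optimal at leading order among all smooth periodic potentials, in every dimension. We have not optimized the constants or determined the next-order term in the maximal power. The proof uses both sides of (4), and we leave open whether the upper bound $\nabla_x^2U\preceq K\,\mathrm{Id}$ alone suffices.
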